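# Locally Self-Adjusting Hypercubic Networks by Folding a List

Claude

*Autonomous unpublished manuscript*

## Abstract

Huq and Ghosh (2019) proposed DyHypes, a randomized self-adjusting algorithm for $n$-node hypercubes. For $m$ requests with working set bound $WS$, they state an expected routing cost of at most $2(WS+m)$, a transformation cost of the same order, and a total cost within a factor $O(\log\log n)$ of optimal. We give a short proof that these cost bounds are attainable in their model, using a different, deterministic algorithm. It lays the nodes along a Gray code in an order that makes every working set an interval, and it restores this order with two merges per request. Its routing cost is at most $WS+2m$ and its total cost is $O(WS)$, with $O(\log n)$ bits per message and per node. This is within a constant factor of the best worst-case cost that an online algorithm can guarantee for the same $m$ and $WS$. Optimality has to be understood in a worst-case sense: we show that, compared with the best algorithm for each individual sequence, every online algorithm loses a factor $\Omega(\log n)$ on some sequence. We do not reproduce the message count reported for DyHypes.

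## 1 Introduction

A self-adjusting network moves its nodes so that pairs that communicated recently stay close. Huq and Ghosh measured recency by a working set number, first for skip graphs [1] and then for hypercubes [2]. Their hypercube algorithm DyHypes keeps groups of nodes inside subtrees. A group need not fit a subtree, so the algorithm splits groups at random, tracks the fragments, and keeps two timestamps per level. The analysis estimates how accurate these timestamps are and charges separately for requests between fragments.

In this paper we keep groups in intervals of a Gray code. An interval can have any length and start anywhere, and it still lies in a subcube of comparable size. No group has to be split, so one exact invariant replaces the probabilistic and amortized analysis. We call the resulting algorithm DyFold. Table 1 compares the two.

| | DyHypes, as stated in [2] | DyFold |
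|---|---|---|
| Randomized | yes | no |
| Routing cost | $2(WS+m)$, expected | $WS+2m$, always |
| Total cost | $O(WS)$, expected | $O(WS)$, always |
| Factor to the optimal worst-case cost | $O(\log\log n)$ | $O(1)$ |
| Stored variables per node | several per level | two labels and a mark |

*Table 1: Comparison of the two algorithms.*

We prove that the cost guarantees of [2] can be achieved, and we do not analyze DyHypes itself. Its message complexity and the single-server variant in [2] are separate matters that we do not treat.

The Optimality Theorem [2, Theorem 3] also needs a precise reading. Its proof combines an upper bound for *every* sequence with a lower bound for *some* sequence. This compares the algorithm with the worst-case cost of its competitors, which is how [1, 2] define amortized cost. We prove the theorem in that sense, with a better factor. Read as a sequence-by-sequence comparison, it is false.

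Our ingredients have precedents. In Prim's order, the components of all threshold subgraphs of a weighted graph are intervals [3, 4]. Our fold is Prim's algorithm run on a path, taking large labels first. Ding, Gu and Sun [5] and Bicsi and Budău [6] maintain a tree with the same bottleneck values as a growing graph. They insert an edge by lifting its endpoints and overwriting one weight. Our update is an analogue in which the tree remains a path. Merging two sorted chains is also how single-linkage dendrograms are updated [7], and ranking nodes by a minimum of timestamps appears in rule P2 of [1]. The Gray code and bitonic merging facts are classical [8, 9]. Working set theorems are also known for skip list networks [10]. For hypercubes we know of no proof other than that of [2].

### 1.1 Our Contributions

1. We give a deterministic algorithm in the model of [2] with routing cost at most $WS+2m$ and total cost $O(WS)$ (Theorems 3 and 4).
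2. We show that its cost is within a constant factor of the optimal online worst-case cost for the same length and working set bound (Theorems 1 and 4).
3. We show that no online algorithm is within a factor $o(\log n)$ of the best algorithm for each individual sequence (Theorem 2).

## 2 Model and Definitions

There are $n=2^N$ nodes, with $N\ge2$. They occupy the $N$-bit coordinates, and two nodes are linked when their coordinates differ in one bit. Logarithms are to base 2.

**Definition (Subtree and Tree Distance).** A *subtree* of size $2^d$ consists of the nodes whose coordinates share their first $N-d$ bits. The *tree distance* of two nodes is the least $d$ for which such a subtree contains both. It is at least their Hamming distance.

### 2.1 Computational and Self-Adjusting Model

We use the model of [2]. Computation proceeds in synchronous rounds. In one round, a link carries one $O(\log n)$-bit message in each direction. Each node has $O(\log n)$ bits of memory for the algorithm's variables.

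Requests $\sigma_1,\dots,\sigma_m$ are served one after another. To serve $\sigma_t=(u,v)$, where $u\ne v$, an algorithm routes from $u$ to $v$. It then permutes the nodes so that $u$ and $v$ form a subtree of size two. An algorithm is *online* if it does this without knowing the later requests.

We keep two conventions of [2]. The nodes $u$ and $v$ know the index $t$ (rule T3 there). A node moves by exchanging a message with the occupant of its target coordinate and taking over that coordinate's links (Section 4.5 there).

**Definition (Cost).** The *routing cost* of a request is the number of intermediate nodes on a shortest path, which is the Hamming distance minus one. The *transformation cost* is the number of rounds spent permuting the nodes. The *total cost* is their sum plus one. The costs of a sequence are the sums over its requests.

## 3 Working Set Property

Let $G_t(s)$ be the graph on all nodes whose edges are the requests $\sigma_s,\dots,\sigma_{t-1}$.

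**Definition (Working Set Number [2]).** For $\sigma_t=(u,v)$, the number $T_t$ is given by three cases.

1. If $u$ and $v$ last communicated with each other at time $s$, it is the size of their component in $G_t(s)$.
2. If they never did, but are connected in $G_t(1)$, it is the size of their component in $G_t(1)$.
3. Otherwise it is $\max(2^d,|V_u|+|V_v|)$. Here $V_u$ and $V_v$ are their components in $G_t(1)$, and $d$ is their current tree distance.

**Definition (Working Set Bound [2]).** Put $k_t=\lceil\log T_t\rceil$ and $WS(\sigma)=\sum_t k_t$.

Since $2\le T_t\le n$, we have $m\le WS(\sigma)\le mN$. Case 3 refers to the current network, so $WS(\sigma)$ is evaluated along the run of the algorithm under discussion, as in [2].

### 3.1 Relation to the Optimal Cost

**Definition (Optimal Cost).** For an online algorithm, possibly randomized, take its largest expected total cost over the sequences of length $m$ whose working set bound is at most $W$ in every run. Let $\mathrm{Opt}(m,W)$ be the infimum of this quantity over all online algorithms.

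Dropping the restriction on $W$ can only increase the quantity. So $\mathrm{Opt}(m,W)/m$ is at most the amortized cost, in the sense of [2], of any online algorithm.

**Theorem 1 (Lower Bound Theorem).** *For integers $m\ge1$ and $m\le W\le mN$, we have $\mathrm{Opt}(m,W)\ge W/2$.*

*Proof.* Write $W-m=q(N-1)+r$ with $0\le q\le m-1$ and $0\le r\le N-1$. Build a random sequence in three parts.

- First request two nodes whose initial coordinates differ in exactly the last $r+1$ bits. This request has $k_1=r+1$ and Hamming distance $r+1$.
- Then request $q$ independent, uniformly random pairs. Each has $k_t\le N$, and expected Hamming distance more than $N/2$ against any online algorithm.
- Then repeat the latest request $m-1-q$ times. Each repetition has $k_t=1$ and Hamming distance 1.

In every run, $WS(\sigma)\le(r+1)+qN+(m-1-q)=W$. The Hamming distances have expected sum at least $W/2$, and each is at most the total cost of its request. So some sequence in the support has expected total cost at least $W/2$. ∎

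For $W=mN$ and $N\ge4$, the same argument gives a sequence with expected routing cost at least $m(N/2-1)\ge WS(\sigma)/4$. This is the lower bound of [2, Theorem 1] without its $\log\log n$ loss.

The next theorem is not needed for our upper bounds. It explains why we compare with a worst-case cost. An $\Omega(\log n)$ bound for line networks, in a different cost model, appears in [11].

**Theorem 2 (Separation Theorem).** *Let $N\ge16$. For every online algorithm, possibly randomized, there is a sequence on which its expected total cost is at least $nN/32$, while another algorithm in the model has total cost $O(n)$.*

*Proof.* Order the nodes uniformly at random as $x_1,\dots,x_n$, and let $\sigma_t=(x_{2t-1},x_{2t})$ for $t\le n/2$.

Fix $t\le n/4$, and condition on $x_1,\dots,x_{2t-1}$ and the algorithm's random choices. The network is then fixed, and $x_{2t}$ is uniform among more than $n/2$ nodes. By Chebyshev's inequality, at most $4n/N\le n/4$ nodes are within Hamming distance $N/4$ of $x_{2t-1}$. So this request has expected cost at least $N/8$. Summing over $t$, some ordering has expected cost at least $nN/32$.

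For that ordering, let the other algorithm store $i$ at node $x_i$. Its first transformation moves every $x_i$ to coordinate $i-1$ by bitonic sorting [8], in $O(N^2)$ rounds. Every later request then costs 1. ∎

## 4 Proposed Algorithm

### 4.1 Algorithm Overview and Notations

DyFold keeps the nodes in a list with positions $0,\dots,n-1$. Each *gap* between consecutive positions has a label, initially 0.

**Definition ($s$-Piece).** For $s\ge1$, the *$s$-pieces* of a labelled list are the intervals obtained by cutting it at all gaps with label less than $s$.

**Invariant L.** Before request $t$, for every $s\ge1$, the $s$-pieces are exactly the components of $G_t(s)$.

Position $p$ is placed at the Gray code coordinate $\gamma(p)=p\oplus\lfloor p/2\rfloor$. The initial list is read off the initial network. Labels belong to positions, and stay there when occupants change.

**Definition (Block and Window).** A *$j$-block* is an interval of positions $[a2^j,(a+1)2^j)$. For $1\le j\le N-1$, a *$j$-window* is the union of two consecutive $j$-blocks. The $(N-1)$-window is the whole list.

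**Lemma 1 (Gray Code Lemma).**

*(a) Consecutive positions are linked, and the $j$-blocks are the subtrees of size $2^j$.*

*(b) An interval of at most $2^j$ positions lies in a $j$-window, and a $j$-window is a subcube of dimension $j+1$.*

*(c) Number the positions of a $j$-window from $0$ to $2^{j+1}-1$. For any $h\le j$, all pairs whose numbers differ exactly in bit $h$ can exchange messages in two rounds.*

*Proof.* The map $\gamma$ is a linear bijection over $\mathbb F_2$, and the first $N-j$ bits of $\gamma(p)$ are $\gamma(\lfloor p/2^j\rfloor)$. It sends a single run of ones to a string with at most two ones, and with exactly one if the run includes the lowest bit. Since $p\oplus(p+1)$ is a run of the latter kind, (a) follows.

The interval in (b) meets at most two consecutive blocks. These are subtrees whose prefixes $\gamma(a)$ and $\gamma(a+1)$ differ in one bit, which proves (b).

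In (c), flipping bit $h$ of the number XORs the position with $2^h$ if $h<j$, and with $(a\oplus(a+1))2^j$ if $h=j$. Both are single runs of ones. So all messages cross the same dimensions, at most two, and can do so together. ∎

By (c), a $j$-window can run the standard hypercube routines that use one dimension per step [9]. Each of the following takes $O(j)$ rounds and $O(1)$ words per node:

- broadcast, minimum, and prefix or suffix minima;
- *bitonic merge* [8], which sorts, in either direction, any cyclic shift of a sequence that is first non-decreasing and then non-increasing.

### 4.2 The Key Idea

A new request $(u,v)$ unites the component of $u$ with that of $v$ in every graph $G_t(s)$ at once. If $u$ and $v$ were consecutive in the list, writing $t$ in the gap between them would do exactly this. We therefore need a way to move a node to the end of a list without changing any piece.

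**Definition (Fold).** Let $z$ be a node of a labelled list. The nodes on its two sides, read outward from $z$, form two *arms*. For $x\ne z$, let $\lambda(x)$ be the label of the gap next to $x$ on the side facing $z$. Let the *key* $\kappa(x)$ be the least label between $x$ and $z$. Keys are non-increasing along each arm.

The *fold at $z$* is the list that starts with $z$ and continues with the merge of the two arms by non-increasing key. Each arm keeps its order, and all ties go to one designated arm. The gap before $x$ gets the label $\lambda(x)$.

### 4.3 The Algorithm: DyFold

Let $\sigma_t=(u,v)$, named so that $u$ is to the left of $v$ in the list. Let $\beta$ be the least label between them. The list is updated in three steps.

**Cut.** Cut at the leftmost gap with label $\beta$ between $u$ and $v$. This leaves lists $L_u\ni u$ and $L_v\ni v$.

**Fold.** Fold $L_u$ at $u$ and $L_v$ at $v$. In each, ties go to the *inner* arm, the one facing the cut.

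**Join.** Write the fold of $L_u$ in reverse, then a gap with label $t$, then the fold of $L_v$.

For example, at time 6 the list

$$a\overset{3}{-}u\overset{5}{-}b\overset{2}{-}c\overset{1}{-}e\overset{4}{-}v\qquad\text{becomes}\qquad c\overset{2}{-}a\overset{3}{-}b\overset{5}{-}u\overset{6}{-}v\overset{4}{-}e .$$

Let $I$ be the smallest interval containing the $(\beta+1)$-pieces of $u$ and $v$ before the update. Lemma 4 shows that the update changes only $I$. We therefore carry it out inside a window $Q\supseteq I$.

**Patch.** Now $u$ and $v$ have positions $p$ and $p+1$. If $p$ is even, they form a subtree of size two, as required. If $p$ is odd, then $\{p+1,p+2\}$ is a 1-block inside $Q$, and we swap the occupants of positions $p$ and $p+2$. This swap is a *patch*: it changes the network but not the list.

Before updating the list, we undo all earlier patches that touch $Q$. The patches in force are therefore always disjoint, and we obtain a second invariant.

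**Invariant P.** Every node's actual position is within 2 of its list position.

### 4.4 Distributed Implementation

Each position stores the labels of its two gaps and a mark in $\{-2,0,2\}$ pointing to its patch partner, if any. The two ends of the list count as gaps with label 0. A node can compute its list position from its coordinate and the mark there. After routing, $u$ and $v$ exchange their list positions along the route.

**Finding $Q$.** For $j=1,2,4,\dots$, capped at $N-1$, node $u$ tests the at most two $j$-windows containing its list position. A window that also contains the list position of $v$ computes $\beta$. It contains $I$ exactly when it stores a label at most $\beta$ to the left of $u$ and another to the right of $v$. So a test takes $O(j)$ rounds. The first window to pass is $Q$. It locates the cut, and undoes the patches touching it in $O(1)$ further rounds.

**Folding and joining.** From here on, $L_u$ and $L_v$ are restricted to $Q$. Prefix and suffix minima give all keys. Each node forms a record holding its identity, $\lambda$ and $\kappa$, and the keys of $u$ and $v$ are set to $\infty$.

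Order the records of $L_u$ by increasing key. Among equal keys, put the outer arm first, and within an arm put the node farther from $u$ first. The sorted order is the reversed fold of $L_u$. Read from left to right along $L_u$, the records rise in this order up to $u$ and then fall. This remains true when the rest of $Q$ is filled with dummy records of value $-\infty$. So one bitonic merge puts the reversed fold of $L_u$ at the right end of $Q$. Symmetrically, a second one puts the fold of $L_v$ at the left end.

The two parts now fill $Q$, but in exchanged order. Each record computes its target position from its current one. The targets form a cyclic shift of an increasing sequence, so a third bitonic merge delivers all records. Each $\lambda$ is written in the adjacent gap facing the cut, and $t$ is written at the cut. Replies retrace the records' routes, using one stored bit per comparison, and the nodes take over their new links. All of this takes $O(j)$ rounds when $Q$ is a $j$-window.

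**Keeping labels short.** If $m\le n^{O(1)}$, labels already have $O(\log n)$ bits. For longer sequences, note that the algorithm only compares labels. The positive labels are also distinct, because folds merely permute labels.

After every $n$-th request, we replace the positive labels by their ranks, which are less than $n$, and use $n+1,\dots,2n$ for the next $n$ requests. This *renumbering* takes a broadcast and two bitonic sorts, so $O(N^2)$ rounds. It changes no comparison, so the analysis may use the true times as labels.

> **Algorithm 1: DyFold, on request $(u,v)$ at time $t$**
>
> 1. Route between $u$ and $v$ along a shortest path.
> 2. Find a window $Q\supseteq I$ and undo the patches touching it.
> 3. Cut, fold and join inside $Q$.
> 4. Patch if $u$ and $v$ do not form a subtree of size two.
> 5. Renumber the labels if $n$ divides $t$.

## 5 Analysis

**Lemma 2 (Folding Lemma).** *For every $s\ge1$, a list and its fold have the same $s$-pieces, as sets of nodes.*

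*Proof.* The $s$-piece of $z$ consists of $z$ and the nodes with $\kappa(x)\ge s$. These come first in the fold, and they have $\lambda(x)\ge\kappa(x)\ge s$.

Any other $s$-piece $P$ is a stretch of one arm. Its first node has $\lambda<s$, and its other nodes have $\lambda\ge s$. Hence the key is constant on $P$, and the merge keeps $P$ contiguous and in order.

So the fold is a concatenation of the old pieces, with labels below $s$ exactly at their boundaries. ∎

**Lemma 3 (Interval Lemma).** *Cut, Fold and Join preserve Invariant L.*

*Proof.* Initially all pieces and all components are single nodes. After request $t$, this is still true for $s>t$.

Let $s\le t$. If $s>\beta$, the cut changes no $s$-piece. If $s\le\beta$, it splits the common piece of $u$ and $v$ into a piece containing $u$ and one containing $v$. The folds change no piece, by Lemma 2. The join unites the piece of $u$ with that of $v$.

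The net effect is to unite the pieces of $u$ and $v$ if they were distinct. Adding the edge $uv$ has the same effect on the components of $G_t(s)$. ∎

**Lemma 4 (Locality Lemma).** *The list update changes nothing outside $I$, and gives the same result when performed on any interval containing $I$. Moreover, $|I|\le3T_t$.*

*Proof.* All labels inside $I$ are at least $\beta$, and the gaps bounding $I$ have labels at most $\beta$. So the nodes of $L_u$ inside $I$ have keys at least $\beta$, and those outside have keys at most $\beta$. The latter form the far end of the outer arm, which loses ties. They are therefore merged last, in their old order, and keep their positions and labels. The same holds for $L_v$. Keys inside $I$ depend only on labels inside $I$, which proves the first statement.

In cases 1 and 2 of the definition of $T_t$, the nodes $u$ and $v$ share a component of size $T_t$ in some $G_t(s)$. This component is an $s$-piece. Hence $\beta\ge s$, the piece contains $I$, and $|I|\le T_t$.

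In case 3 we have $\beta=0$. Then $I$ consists of $V_u$, $V_v$ and nodes lying between $u$ and $v$. The actual positions of $u$ and $v$ share a $d$-block. By Invariant P, at most $2^d+2$ nodes lie between them in the list. Hence $|I|\le2T_t+2\le3T_t$. ∎

**Theorem 3 (Routing Theorem).** *For every initial hypercube and every sequence $\sigma$ of $m$ requests, DyFold serves request $t$ with routing cost at most $k_t+2$. Its routing cost on $\sigma$ is therefore at most $WS(\sigma)+2m\le2(WS(\sigma)+m)$.*

*Proof.* In case 3, the Hamming distance is at most $d\le k_t$.

In cases 1 and 2, the list positions of $u$ and $v$ lie in a piece of size $T_t$. By Invariant P, their actual positions lie in an interval of at most $T_t+4\le2^{k_t+2}$ positions. By Lemma 1(b), this interval lies in a $j$-window with $j=\min(k_t+2,N-1)$. The Hamming distance is then at most $k_t+3$, and the routing cost is one less. ∎

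**Theorem 4 (Optimality Theorem).** *DyFold conforms to the model of Section 2.1. For every initial hypercube and every sequence $\sigma$ of $m$ requests, its total cost is $O(WS(\sigma))$. In particular, it is at most an absolute constant times $\mathrm{Opt}(m,WS(\sigma))$.*

*Proof.* Section 4.4 uses $O(\log n)$ bits per node and per message, and the Patch step puts $u$ and $v$ in a subtree of size two.

By Lemma 4, $|I|\le2^{k_t+2}$. By Lemma 1(b), the search for $Q$ succeeds once $j\ge\min(k_t+2,N-1)$. It therefore ends with $j\le2(k_t+2)$. As the values of $j$ double, the search takes $O(k_t)$ rounds in all, and so does the update inside $Q$. Renumbering adds $O(N^2)\lfloor m/n\rfloor=O(m)$ rounds over the whole sequence.

With Theorem 3 and $m\le WS(\sigma)$, the total cost is $O(WS(\sigma))$. Theorem 1 gives $WS(\sigma)\le2\,\mathrm{Opt}(m,WS(\sigma))$. ∎

## 6 Conclusion

The routing and transformation bounds of [2] follow from two facts: a fold preserves every working set as an interval, and a short interval of a Gray code lies in a small subcube. The resulting algorithm is deterministic, and is optimal up to a constant among online algorithms in the worst-case sense of Section 3.1.

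The cost model counts rounds, and we have not optimized messages. The doubling search may choose a window of size $O(T_t^2)$, so a request uses $O(T_t^2\log T_t)$ messages apart from renumbering. This is weaker than the amortized linear count reported in [2]. We leave open whether folding can match it.
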